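# A Sharp Accuracy Threshold for the $\sqrt n$ Factor in a Wide-Neighborhood Predictor-Corrector Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The wide-neighborhood predictor-corrector algorithm of Pirhaji, Mansouri and Zangiabadi reduces the gap of a monotone linear complementarity problem of order $n$ by a factor $\varepsilon$ in $O(\sqrt nL)$ iterations, where $L=\log\varepsilon^{-1}$. For fixed neighborhood parameters, we locate the accuracy at which this bound ceases to be tight. For fixed $\delta\in(0,1)$, large $n$ and $1\le L\le 2^{(1-\delta)n}$, an explicit skew-symmetric problem forces $\Omega(\sqrt nL)$ iterations from a central starting point. The base $2$ is optimal: on every strictly feasible monotone problem the algorithm takes $O(n^{1/4}L+n^{O(1)}2^n)$ iterations. If both step sizes are capped at $1/4$, the lower bound persists and the upper bound becomes $O(L+n^{O(1)}2^n)$. The worst-case complexity of the capped algorithm is therefore $\Theta(\sqrt nL)$ for $1\le L\le2^{(1-\delta)n}$ and $\Theta(L)$ for $L\ge2^{(1+\delta)n}$.

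**Keywords** Linear complementarity problems · Predictor-corrector algorithm · Wide neighborhood · Lower bounds

**Mathematics Subject Classification** 90C33 · 90C51

## 1 Introduction

The monotone linear complementarity problem (LCP) contains the optimality conditions of linear optimization (LO) and convex quadratic optimization. Interior-point methods solve it by following the central path, whose theory was developed by Kojima et al. [1].

Mizuno et al. [2] obtained an $O(\sqrt nL)$ iteration bound for a predictor-corrector method for LO in a small neighborhood of this path. Ai and Zhang [3] reached the same bound for monotone LCPs in a wide neighborhood. Following Ma and Liu [4], Pirhaji et al. [5] moved the affine scaling direction into the corrector step and retained the bound.

Less is known about lower bounds. Todd and Ye [6] showed that long-step methods for LO can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Mut and Terlaky [7] obtained every exponent below $1/2$ for a variant of the method in [2]. Allamigeon et al. [8] constructed central paths with exponentially many turns, and Kaul and Végh [9] recently simplified their analysis. In these last examples the gap falls by at least a constant factor between turns, so no factor $\sqrt n$ appears.

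In the other direction, Monteiro and Tsuchiya [10] bounded the curvature integral of the LO central path in terms of the constraint matrix. Allamigeon et al. [11] solved LO in $n^{O(1)}2^n$ iterations using different search directions. For LCPs without a strictly complementary solution, Monteiro and Wright [12] showed that a large class of Newton-type methods converges at best linearly, although special higher-order methods avoid this restriction [13].

In this paper, we ask over what range of accuracies the algorithm of [5] can remain as slow as its analysis allows. We also study the variant with both step sizes capped at $1/4$. For fixed neighborhood parameters, fixed $\delta\in(0,1)$ and large $n$, we prove the following.

- On one explicit problem, both algorithms need $\Omega(\sqrt nL)$ iterations for all $1\le L\le2^{(1-\delta)n}$ (Theorem 3.3).
- On every strictly feasible monotone LCP, the original algorithm needs $O(n^{1/4}L+n^{O(1)}2^n)$ iterations and the capped one needs $O(L+n^{O(1)}2^n)$. These bounds do not depend on the data (Theorem 4.7).
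- If the problem has a unique solution or a strictly complementary one, the original algorithm needs $O(L)$ iterations plus a term depending on the problem and the starting point (Theorem 4.9).

To our knowledge, neither the threshold nor the dimension-free coefficient of $L$ for degenerate problems was known. Such a coefficient is impossible for polygonal paths in a small neighborhood (Example 5.1).

Several ideas are borrowed. Our example folds the logarithm of the gap repeatedly, as in [8, 9] and in the spirit of the reflections of Ben-Tal and Nemirovski [14]. Its new features are that a fold costs one complementary pair and that the turns occur on the scale $n^{-1/2}$. Bézout's theorem was applied to central paths by Dedieu et al. [15]. Our splitting of the variables extends the polarized segments of [11] by the degenerate class studied in [12]. The exponent $1/4$ occurs for special LO problems in Sonnevend et al. [16], and our function $\Phi$ is the centrality part of the Tanabe–Todd–Ye potential [17].

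Section 2 recalls the algorithm and estimates its steps. Section 3 constructs the slow problem, and Sect. 4 proves the upper bounds. Section 5 gives an example, and Sect. 6 lists what remains open.

Products, quotients and inequalities of vectors are componentwise, and $e$ is the all-one vector of the appropriate length. We write $u^+=\max\{u,0\}$, $u^-=\min\{u,0\}$, $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The parameters $0<\tau\le\frac18$ and $0<\beta\le\frac16$ are fixed. Positive constants $c,C$ depend only on them and may change from line to line.

## 2 The Preliminary

Let $u^TMu\ge0$ for all $u\in\mathbb R^n$. The monotone LCP asks for $x,s\ge0$ with $s=Mx+q$ and $xs=0$. We assume that
$$\mathcal F^0=\{z=(x,s)>0:\ s=Mx+q\}$$
is nonempty. Then for each $\mu>0$ exactly one point of $\mathcal F^0$, the central point, satisfies $xs=\mu e$ [1]. For $z\in\mathcal F^0$ put
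$$v=xs,\qquad \mu=\frac{e^Tv}n,\qquad T=\tau\mu,\qquad U=\max_iv_i,\qquad r^\pm=(Te-v)^\pm .$$
The Ai–Zhang neighborhood is $\mathcal N(\tau,\beta)=\{z\in\mathcal F^0:\|r^+\|\le\beta T\}$. In $\mathcal N(\tau,2\beta)$ we have $\frac23T\le v_i\le nT/\tau$.

We express Newton directions in relative terms. Let
$$\mathcal L_z=\{(a,b)=(\Delta x/x,\Delta s/s):\ \Delta s=M\Delta x\}.$$
For each $r\in\mathbb R^n$, exactly one $d=(a,b)\in\mathcal L_z$ satisfies $v(a+b)=r$. We call it the *direction for $r$*. The point $z(e+d)$ has products $v+r+h$, where $h=vab$ is the *second-order term*. Monotonicity gives $e^Th\ge0$, and clearly $h\le r^2/(4v)$. Hence
$$\sum_iv_i(a_i^2+b_i^2)\le\sum_i\frac{r_i^2}{v_i},\qquad \|h^-\|_1\le\|h^+\|_1\le\frac14\sum_i\frac{r_i^2}{v_i}.\tag{2.1}$$
Let $d^{\rm p}$, $d^{\rm c}$ and $d^{\rm a}$ be the directions for $r^-$, $r^+$ and $-v$, respectively.

**Algorithms 1 and 2** Algorithm 1, from [5], uses $\alpha_{\max}=1$. Algorithm 2 uses $\alpha_{\max}=\frac14$.

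- **Step 0** Take $z\in\mathcal N(\tau,\beta)$ and let $\mu^0$ be its value of $\mu$.
- **Step 1** If $\mu\le\varepsilon\mu^0$, stop.
- **Step 2** (Predictor) Choose $\alpha_1\in(0,\alpha_{\max}]$ to minimize the gap of $\hat z=z(e+\alpha_1d^{\rm p})$ subject to $\hat z\in\mathcal N(\tau,2\beta)$.
- **Step 3** (Corrector) With directions computed at $\hat z$, choose $\alpha_2\in(0,\alpha_{\max}]$ to minimize the gap of $\bar z=\hat z(e+d^{\rm c}+\alpha_2d^{\rm a})$ subject to $\bar z\in\mathcal N(\tau,\beta)$. Replace $z$ by $\bar z$ and return to Step 1.

A step size satisfying the constraints is *admissible*. If the admissible corrector points approach an exact solution, we regard the run as finished. Hats and bars indicate values at $\hat z$ and $\bar z$, and $v(\alpha),\mu(\alpha),T(\alpha)$ are the values after a trial step of size $\alpha$.

The first two lemmas adapt estimates from [3, 5].

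**Lemma 2.1** *Let $h$ be the second-order term of $d^{\rm p}$. Then $(1-\alpha_1)\mu\le\hat\mu\le(1-\alpha_1/2)\mu$ and*
$$\alpha_1\ge\min\Big\{\frac14,\Big(\frac{\beta T}{2\|h^-\|}\Big)^{1/2}\Big\}\ge\sqrt{\frac{\beta\tau}n}.$$

*Proof* We have $-v\le r^-\le0$ and $\frac78n\mu\le\|r^-\|_1\le n\mu$. By (2.1), $e^Th\le\frac14\|r^-\|_1$ and $\|h^-\|\le n\mu/4$. Thus $n\mu(\alpha)=n\mu-\alpha\|r^-\|_1+\alpha^2e^Th$ satisfies the stated bounds and strictly decreases on $[0,1]$. In particular, $\alpha_1$ is the largest admissible step.

Since $v(\alpha)\ge\min\{v,Te\}+\alpha^2h$ and $T(\alpha)\le T$,
$$\|(T(\alpha)e-v(\alpha))^+\|\le\beta T(\alpha)+\alpha^2\|h^-\|.$$
This is at most $2\beta T(\alpha)$ for all $\alpha$ up to the stated minimum. The products stay positive on this interval, so by continuity the point does too. ∎

**Lemma 2.2** *Consider a corrector step from a point of $\mathcal N(\tau,2\beta)$, written without hats. Let $0<\alpha\le1$ and let $h$ be the second-order term of $d^{\rm c}+\alpha d^{\rm a}$. Then*
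$$\sum_i\frac{(r_i^+)^2}{v_i}\le\beta T,\qquad\|d^{\rm c}\|\le\frac12,\qquad\|h^+\|_1\le\frac{\beta T+\alpha^2n\mu}4,\tag{2.2}$$
$$(1-\alpha)\mu\le\mu(\alpha)\le\Big(1-\frac34\alpha+\frac{9\beta\tau}{4\sqrt n}\Big)\mu,\tag{2.3}$$
$$T(\alpha)e-v(\alpha)\le\Big(\frac{\beta T}4+\frac{\tau e^Th}{\sqrt n}\Big)\frac e{\sqrt n}-h.\tag{2.4}$$
*The step $\alpha=3\beta\tau/\sqrt n$ is admissible and does not increase the gap.*

*Proof* The first sum is at most $(2\beta T)^2/(\frac23T)\le\beta T$, and the rest of (2.2) follows from (2.1). Next, $v(\alpha)=(1-\alpha)v+r^++h$ and $e^Tr^+\le2\beta T\sqrt n$. Summing gives (2.3). Using also $(1-\alpha)(Te-v)\le r^+$ gives (2.4).

For $\alpha=3\beta\tau/\sqrt n$ we have $\beta T+\alpha^2n\mu\le1.2\beta T$. By (2.1) the direction has norm less than $1$, so the new point is positive. By (2.4) and $e^Th+\|h^-\|_1=\|h^+\|_1$,
$$\|(T(\alpha)e-v(\alpha))^+\|\le0.55\beta T\le\beta T(\alpha).$$
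Finally, (2.3) gives $\mu(\alpha)\le\mu$. ∎

Thus $\bar\mu\le\hat\mu$. Since $3\beta\tau/\sqrt n\le\alpha_1$, the two lemmas yield
$$\sqrt{\beta\tau/n}\le\alpha_1+\alpha_2\le4\log(\mu/\bar\mu).\tag{2.5}$$
This recovers the bound $O(\sqrt nL)$ for both algorithms when $L\ge1$.

Both our lower and upper bounds use the following control of the largest product.

**Lemma 2.3** *At the start of a predictor step put $\xi=\frac12(1-T/U)$ and $\rho=r^-+2\xi v$. Then*
$$\tfrac12T(e-v/U)\le\rho\le T(e-v/U),\qquad\rho\le v.\tag{2.6}$$
*For all admissible step sizes,*
$$\hat U\le(1-\alpha_1\xi)^2U,\qquad\bar U\le(1-\alpha_2/2)^2\hat U.\tag{2.7}$$

*Proof* We have $\rho=\min\{v,Te\}-Tv/U$. If $v_i<T$, then $\rho_i=v_i(1-T/U)\ge\frac23\cdot\frac78T$. These facts give (2.6).

A step along the direction for $r$ produces products at most $v_i(1+r_i/(2v_i))^2$. For the predictor this bound is $v_i$ when $v_i\le T$. Otherwise it is the square of $(1-\alpha_1/2)\sqrt{v_i}+\alpha_1T/(2\sqrt{v_i})$. It is nondecreasing in $v_i$, and its value at $U$ is $(1-\alpha_1\xi)^2U$.

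For the corrector, drop the hats and put $\lambda=1-\alpha_2/2\ge\frac12$. The bound is $\lambda^2v_i$ when $v_i\ge T$. Otherwise it is at most $\lambda^2v_i(1+r_i^+/v_i)^2=\lambda^2T^2/v_i\le\lambda^2U$. ∎

For an index set $A$ we write $D_A=\sum_{i\in A}(1-v_i/U)$. When $A$ contains all indices, we write $D=n(1-\mu/U)$.

## 3 The Slow Problem

Let $m$ be an integer with $C_0n^{3/4}\le m<n$, where $C_0=C_0(\tau,\beta)$ is sufficiently large. This forces $m$ and $n$ to be large. Put $\nu=2/m$ and $\ell=4\sqrt\nu\le1$, and define
$$g_{m+1}=\ell,\qquad g_{j+1}=2g_j-\nu\coth g_j\quad(m<j\le n).$$
For $g\ge\ell$ we have $\nu\coth g\le\nu(1+1/g)\le\ell/8$. By induction,
$$g_{j+1}\ge\tfrac32g_j,\qquad 2g_{n+1}\ge\tfrac74\ell\,2^{n-m}\ge2^{n-m}/\sqrt m.\tag{3.1}$$
Set $t_1=\dots=t_m=0$ and $t_j=t_{j-1}+g_j$ for $m<j\le n$. Our problem is
$$M_{ij}=\operatorname{sgn}(j-i)\exp(-|t_i-t_j|),\qquad q_i=\exp(t_i-t_n).\tag{3.2}$$
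The matrix is skew-symmetric, and $\mathcal F^0\ne\emptyset$ because $q>0$.

The next lemma shows that each index $j>m$ applies a smoothed version of the fold $u\mapsto|u|-g_j$.

**Lemma 3.1** *Let $P_j=v_1+\dots+v_j$. There are smooth functions $u_m,\dots,u_n$ on $\mathcal F^0$ with $u_n=-\frac12\log(x^Ts)$ such that, for $j>m$ and $y_j:=u_{j-1}+g_j$,*
$$\begin{gathered}\sqrt{P_{j-1}}\cosh y_j=\sqrt{P_j}\cosh u_j,\\ s_j+x_j=2\sqrt{P_{j-1}}\sinh y_j,\qquad s_j-x_j=2\sqrt{P_j}\sinh u_j.\end{gathered}\tag{3.3}$$
*In particular, $y_j>|u_j|$.*

*Proof* Define the positive quantities
$$p_j=\sum_{i\le j}\exp(t_i-t_j)x_i,\qquad w_j=q_j+\sum_{i>j}\exp(t_j-t_i)x_i.$$
Then $s_j-x_j=w_j-p_j$, and for $j\ge2$,
$$p_j-x_j=\exp(t_{j-1}-t_j)p_{j-1},\qquad w_j+x_j=\exp(t_j-t_{j-1})w_{j-1}.$$
Multiplying these equations gives $p_{j-1}w_{j-1}=p_jw_j-v_j$. As $p_1w_1=v_1$, we obtain $p_jw_j=P_j$.

Define $u_j$ by $w_j=\sqrt{P_j}\exp(u_j)$, so that $p_j=\sqrt{P_j}\exp(-u_j)$. The formula for $u_n$ follows from $w_n=1$. For $j>m$,
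$$w_j+x_j=\sqrt{P_{j-1}}\exp(y_j),\qquad p_j-x_j=\sqrt{P_{j-1}}\exp(-y_j).$$
Taking sums and differences gives (3.3). Its second equation shows $y_j>0$, and its first then shows $y_j>|u_j|$. ∎

We now show that the affine scaling direction is long throughout an exponentially long range of $\log\mu$.

**Lemma 3.2** *If $z\in\mathcal F^0$ satisfies $D\le m/2$ and $\exp(-2g_{n+1})\le x^Ts\le1$, then $d^{\rm a}$ has a component at most $-\sqrt m/30$.*

*Proof* For $j>m$ we have $P_{j-1}\ge(m-D)U$, so $v_j/P_{j-1}\le\nu$.

*The folds stay in range.* We have $|u_n|\le g_{n+1}$. If $j>m$ and $|u_j|\le g_{j+1}$, then
$$\log\cosh y_j\le\log\cosh g_{j+1}+\nu/2\le\log\cosh(2g_j),$$
because $(2g_j-g_{j+1})\tanh g_{j+1}\ge\nu$. Hence $0<y_j\le2g_j$ and $|u_{j-1}|\le g_j$. By downward induction, these inequalities hold for all $j>m$.

*Few of the $y_j$ are small.* Put $k_j=g_{j+1}-|u_j|$. Since $y_j>|u_j|$,
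$$k_{j-1}=\min\{y_j,2g_j-y_j\}\le\min\{y_j,\ k_j+\nu\coth g_j\}.$$
We iterate this inequality, using $\coth g\le1+1/g$ and $\nu\sum_j1/g_j\le3\nu/\ell\le\ell$. For $m<i<j\le n$ we obtain
$$g_{i+1}=|u_i|+k_i\le y_i+y_j+\ell+\nu(j-i).\tag{3.4}$$

Fix $Y\ge\ell$ and consider the indices $i>m$ with $y_i\le Y$. By (3.1), at most $\log_{3/2}(6Y/\ell)$ of them have $g_{i+1}\le6Y$. Suppose there were three others, $i<j<j'$. Then (3.4) gives
$$j-i\ge\frac{g_{i+1}}{2\nu}\ge\sqrt{2m},\qquad n\ge j'-j\ge\frac{g_{j+1}}{2\nu}\ge(3/2)^{\sqrt{2m}}.$$
This is impossible, since $m\ge n^{3/4}$ and $n$ is large. Thus at most $2+\log_{3/2}(6Y/\ell)$ indices have $y_i\le Y$. Grouping the $y_j$ into the intervals $(2^k\ell,2^{k+1}\ell]$ gives
$$\sum_{j:\,y_j>2\ell}\frac\nu{y_j^2}\le\frac\nu{\ell^2}\sum_{k\ge1}\frac{9+2k}{4^k}\le\frac14.\tag{3.5}$$

*One variable moves quickly.* Let a dot denote differentiation along the affine scaling direction. Then $\dot P_j=-P_j$ and $\dot u_n=\frac12$. Write $\dot x_j/x_j=-\frac12-\pi_j$ and $\dot s_j/s_j=-\frac12+\pi_j$. Differentiating the first and third equations of (3.3) gives
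$$\dot u_{j-1}=\vartheta_j\dot u_j,\qquad\pi_j=\dot u_j\coth y_j,\qquad\text{where }\ \vartheta_j=\frac{s_j-x_j}{s_j+x_j}.$$
Moreover, $1-\vartheta_j^2=v_j/(P_{j-1}\sinh^2y_j)\le\nu/y_j^2$.

Let $j$ be the largest index with $y_j\le2\ell$. It exists because $y_{m+1}\le2\ell$. By (3.5), $\prod_{i>j}\vartheta_i^2\ge\frac34$. Therefore $|\dot u_j|\ge\sqrt3/4$ and $|\pi_j|\ge\sqrt3/(8\ell)\ge\sqrt m/30$. ∎

The wide neighborhood contains points that violate $D\le m/2$. It remains to show that the algorithm never reaches them in the relevant range.

**Theorem 3.3** *Let $C_0n^{3/4}\le m<n$, and start Algorithm 1 or 2 on problem (3.2) at the central point with $x^Ts=1$. For every $0<L\le2^{n-m}/\sqrt m$, at least $\sqrt m\,L/240$ iterations are needed to reduce the gap to $\exp(-L)$. The same holds for any admissible step sizes that do not increase the gap and satisfy $\alpha_1\ge\sqrt{\beta\tau/n}$.*

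*Proof* Put $D_0=10^{-4}m$. Consider a step from a point with $D\le D_0$ and gap in $[\exp(-L),1]$. By (3.1), Lemma 3.2 applies.

For a predictor, $d^{\rm p}=2\xi d^{\rm a}+d'$, where $2\xi\ge\frac78$ and $d'$ is the direction for $\rho$. By (2.1) and (2.6), $\|d'\|^2\le\frac32D$. Some component of $d^{\rm p}$ is therefore at most
$$-\frac{7\sqrt m}{240}+\sqrt{\frac32D_0}\le-\frac{\sqrt m}{60}.$$
Positivity forces $\alpha_1\le60/\sqrt m$. For a corrector, $\|d^{\rm c}\|\le\frac12$ similarly forces $\alpha_2\le45/\sqrt m$.

We next follow $D$. With $\lambda=1-\alpha_1\xi$, monotonicity gives $e^T\hat v\ge(2\lambda-1)e^Tv+\alpha_1e^T\rho$. Divide by $\hat U\le\lambda^2U$, and use $(2\lambda-1)/\lambda^2\ge1-\alpha_1^2$, (2.6) and $U\le2\mu$. This gives the first of the inequalities
$$\hat D\le(1-\tau\alpha_1/4)D+n\alpha_1^2,\qquad\bar D\le\hat D+n\alpha_2^2.$$
The second follows in the same way from (2.3) and (2.7). For large $C_0$,
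$$\frac{(60^2+45^2)n}m\le\frac\tau4\sqrt{\frac{\beta\tau}n}\,D_0.$$
Initially $D=0$. By induction, $D\le D_0$ at all iterates and predictor points until the gap reaches $\exp(-L)$.

Each of these steps multiplies the gap by at least $1-60/\sqrt m\ge\exp(-120/\sqrt m)$. An iteration consists of two steps, and the result follows. ∎

## 4 Convergence Analysis

We now prove that no problem sustains this behavior much beyond $L=2^n$. By (2.5), we may assume that $n$ exceeds a constant.

Let $z(t)$ be the central point with $\mu=\exp(t)$. In this section a dot denotes differentiation in $t$. At $z(t)$ put
$$H=(S+MX)^{-1}S,\qquad G=\begin{bmatrix}H\\ I-H\end{bmatrix}.$$
The space $\mathcal L_{z(t)}$ is the range of $G$, and each $d=(a,b)$ in it equals $G(a+b)$. By (2.1), $\|G\|\le1$. The vector $\sigma=\dot z/z=Ge$ belongs to $\mathcal L_{z(t)}$ and satisfies $\sigma_i+\sigma_{n+i}=1$ and $\|\sigma\|\le\sqrt n$.

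**Lemma 4.1** $\displaystyle\int_{-\infty}^\infty\|\dot H\|\,dt\le n^32^n$.

*Proof* Substitute $s=Mx+q$. By Cramer's rule, $H_{ij}=P(x)/Q(x)$, where $P,Q$ have degree at most $n$ and $Q\ne0$ on the path. A central point with $H_{ij}=y$ solves
$$x_ks_k=x_1s_1\quad(2\le k\le n),\qquad P(x)=yQ(x).$$
Since $S+XM$ is nonsingular, the differentials of the first $n-1$ equations have the tangent line of the path as their common kernel. The solution is therefore nonsingular whenever $\dot H_{ij}\ne0$. By Bézout's theorem, there are at most $n2^{n-1}$ such solutions for each $y$. As $|H_{ij}|\le1$, a change of variables gives $\int|\dot H_{ij}|\,dt\le n2^n$. Now sum over $i,j$. ∎

Given $0<\eta<1$, cut the real line into at most $1+n^32^n/\eta$ intervals, on each of which $\int\|\dot H\|\,dt\le\eta$. An interval is *long* if its length is at least $1$.

We write $O^*(\eta)$ for a quantity of norm at most $Cn^k\eta$, with an absolute exponent $k$. Only finitely many such estimates occur below. We fix $\eta=n^{-k_0}$, with an absolute $k_0$ so large that each of them is at most $n^{-2}$ for large $n$.

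**Lemma 4.2** *For each long interval $\mathcal I$ there is $\gamma\in\{0,\frac12,1\}^{2n}$ with $\gamma_i+\gamma_{n+i}=1$ and $\sigma=\gamma+O^*(\eta)$ on $\mathcal I$. Let $\Pi_0,\Pi_{1/2},\Pi_1$ be the coordinate projections onto the three level sets of $\gamma$. Every $z\in\mathcal N(\tau,2\beta)$ with $\log\mu\in\mathcal I$ satisfies*
$$\operatorname{dist}(\Pi_yd,\mathcal L_z)=O^*(\eta)\|d\|\qquad(d\in\mathcal L_z,\ y=0,\tfrac12,1),\tag{4.1}$$
$$\operatorname{dist}(\Pi_ye,\mathcal L_z)=O^*(\eta)\qquad(y=\tfrac12,1).\tag{4.2}$$

*Proof* Call $t\in\mathcal I$ *calm* if $\|\dot H(t)\|\le\eta$. Every point of $\mathcal I$ is within distance $1$ of a calm point.

Fix a calm $t$ and $d\in\mathcal L_{z(t)}$. The vector $z(t)d/z(t')$ lies in $\mathcal L_{z(t')}$, so it equals $G(t')r(t')$, where $r(t')$ is the sum of its two halves. Differentiating at $t'=t$ gives $-\sigma d=\dot Gr+G\dot r$. Hence $\sigma d$ is within $2\eta\|d\|$ of $\mathcal L_{z(t)}$. Applying this twice, we obtain for each fixed quadratic polynomial $p$
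$$\operatorname{dist}(p(\sigma)d,\mathcal L_{z(t)})=O^*(\eta)\|d\|.\tag{4.3}$$

Take $d=\sigma$. Then $\sigma(\sigma-\frac12e)(\sigma-e)$ is within $O^*(\eta)$ of some $(a,b)\in\mathcal L_{z(t)}$. The two halves of the former vector sum to zero, so $\|(a,b)\|\le\|a+b\|=O^*(\eta)$. Thus each component of $\sigma$ is within $O^*(\eta)$ of $0$, $\frac12$ or $1$. Since $\sigma$ varies by $O^*(\eta)$ on $\mathcal I$, one rounding $\gamma$ serves the whole interval.

Choosing for $p$ the Lagrange polynomials of the nodes $0,\frac12,1$ proves (4.1) at calm central points. Taking $d=\sigma$ in (4.1) proves (4.2) there.

For a general $z$, choose a calm $t$ with $|t-\log\mu|\le1$ and put $\zeta=z/z(t)$. The inequality $(x-x(t))^T(s-s(t))\ge0$ gives $e^T\zeta\le4n$. Also $\zeta_i\zeta_{n+i}\ge c$, so $c/n\le\zeta_j\le4n$ for all $j$. Since $\mathcal L_z=\zeta^{-1}\mathcal L_{z(t)}$, (4.1) carries over to $z$.

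Finally, $\zeta-e\in\mathcal L_{z(t)}$. For $y=\frac12,1$, the vector $\Pi_y\zeta=\Pi_y(\zeta-e)+\Pi_ye$ is therefore within $O^*(\eta)$ of $\mathcal L_{z(t)}$. Division by $\zeta$ gives (4.2). ∎

Fix a long interval $\mathcal I$. Let $J=\{i\le n:\gamma_i=\frac12\}$ and let $K$ be its complement in $\{1,\dots,n\}$. For $i\in K$, we let $a_i$ refer to the variable of the pair with $\gamma$-value $1$, and $b_i$ to the one with $\gamma$-value $0$. This is harmless because the estimates of Sect. 2 are symmetric in $a_i,b_i$.

An iteration *lies in* $\mathcal I$ if $\log\mu$ and $\log\bar\mu$ belong to $\mathcal I$. When analyzing a step, we scale the products so that $T=1$ at its starting point. By (2.1), all directions used by the algorithms have norm at most $C\sqrt n$.

**Lemma 4.3** *Let $z$ be as in Lemma 4.2, with $T=1$. Then $d^{\rm a}=-\gamma+O^*(\eta)$. If $d=(a,b)\in\mathcal L_z$, $\|d\|\le C\sqrt n$ and $|y|\le1$, then*
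$$\sum_Jv_i(a_i+y)(b_i+y)\ge-O^*(\eta),\tag{4.4}$$
$$\sum_Kv_ia_ib_i=O^*(\eta),\qquad\sum_Kv_ib_i=O^*(\eta).\tag{4.5}$$

*Proof* By (4.2), $\gamma$ is within $O^*(\eta)$ of some $d'\in\mathcal L_z$. Then $d^{\rm a}+d'$ is the direction for a vector of size $O^*(\eta)$, and (2.1) gives the first claim.

The form $\sum_iv_ia_ib_i$ is nonnegative on $\mathcal L_z$. The vectors
$$\Pi_{1/2}(d+ye),\qquad\Pi_0d\pm\Pi_1d,\qquad\Pi_0d\pm\Pi_1e$$
are within $O^*(\eta)$ of this space. Evaluating the form on them gives (4.4) and (4.5). ∎

The corrector alone now improves on (2.5).

**Lemma 4.4** *For either algorithm, an iteration lying in $\mathcal I$ has $\bar\mu\le(1-cn^{-1/4})\mu$. If $J=\emptyset$, then $\bar\mu\le(1-c)\mu$.*

*Proof* Work at $\hat z$, drop the hats, and let $3\beta\tau/\sqrt n\le\alpha\le\frac18$. Since $\|d^{\rm a}\|_\infty\le2$, every component of $e+d^{\rm c}+\alpha d^{\rm a}$ is at least $\frac14$. The trial point is therefore positive, and indices with $v_i>16$ have $v_i(\alpha)>1\ge T(\alpha)$.

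Let $h,h^{\rm c},h^{\rm a}$ be the second-order terms of $d^{\rm c}+\alpha d^{\rm a}$, $d^{\rm c}$ and $d^{\rm a}$. For indices with $v_i\le16$,
$$|h_i-h_i^{\rm c}|\le32\alpha(|a_i^{\rm c}|+|b_i^{\rm c}|)+\alpha^2|h_i^{\rm a}|,\qquad|h_i^{\rm a}|\le64.$$
By (2.1) and (2.2), $\|(h^{\rm c})^-\|\le\beta/4$ and $\tau e^Th/\sqrt n\le\beta/32+\alpha^2\sqrt n/4$. Thus (2.4) gives
$$\|(T(\alpha)e-v(\alpha))^+\|\le\tfrac{17}{32}\beta+32\alpha+65\alpha^2\sqrt n.$$
As $T(\alpha)\ge\frac78$, the step $\alpha=cn^{-1/4}$ is admissible for small $c$.

If $J=\emptyset$, then $h^{\rm a}$ and $e^Th$ are $O^*(\eta)$ by Lemma 4.3. The last term is then replaced by $O^*(\eta)$, and $\alpha=c$ is admissible. In both cases (2.3) completes the proof. ∎

To remove the factor $n^{1/4}$ we use the predictor, whose progress is not needed in the complexity proof of [5]. It first equalizes the products indexed by $J$.

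**Lemma 4.5** *For either algorithm, consider an iteration lying in $\mathcal I$, other than the first $n^2$ such iterations. The second-order term of $d^{\rm p}$ satisfies $\sum_J|h_i^-|\le T/2$. If $K\ne\emptyset$, the mean $V$ of the products indexed by $K$ satisfies $V\le2\mu$ and $\hat V\le2\hat\mu$.*

*Proof* Let $d^{\rm p}=(a,b)$ and $\lambda=1-\alpha_1\xi$. Since $v(a+b+2\xi e)=\rho$,
$$\hat v=\lambda^2v+\lambda\alpha_1\rho+\alpha_1^2v(a+\xi e)(b+\xi e).$$
Sum over $J$ and apply (4.4), (2.6), (2.7) and $U\le n\mu$. This gives
$$\hat D_J\le\Big(1-\frac{\tau\alpha_1}{2n}\Big)D_J+O^*(\eta).$$
For the full corrector direction $(a',b')$ and $y=\alpha_2/2$, we similarly have
$$\bar v=(1-y)^2\hat v+(1-y)\hat r^++\hat v(a'+ye)(b'+ye),$$
so $\bar D_J\le\hat D_J+O^*(\eta)$. By Lemma 2.1, after $n^2$ iterations both $D_J$ and $\hat D_J$ are at most
$$n\exp(-c\sqrt n)+Cn^{-1/2}\le\tfrac12.$$

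Now (4.4) and (2.6) give, with $T=1$,
$$\sum_J|h_i^-|\le\frac14\sum_Jv_i(a_i-b_i)^2\le\frac14\sum_J\frac{\rho_i^2}{v_i}+O^*(\eta)\le\frac{D_J}4+O^*(\eta)\le\frac12.$$
Also $v_i\ge U/2\ge V/2$ for every $i\in J$, so $\mu\ge V/2$. The same argument applies at $\hat z$. ∎

For the remaining indices put
$$\omega(y)=y-\log(1+y),\qquad\Phi=\sum_K\log\frac V{v_i}=\sum_K\omega\Big(\frac{v_i}V-1\Big),$$
with $\Phi=0$ if $K=\emptyset$. Scaling the products does not change $\Phi$. The next lemma is the only place where the cap $\frac14$ is needed.

**Lemma 4.6** *For Algorithm 2, the iterations considered in Lemma 4.5 satisfy*
$$\hat\Phi\le(1-c\alpha_1)\Phi+C,\qquad\alpha_1\ge\frac c{\sqrt{1+\Phi}},\qquad\bar\Phi\le\hat\Phi+C\alpha_2\sqrt{\hat\Phi}+C.$$

*Proof* If $K=\emptyset$, Lemmas 2.1 and 4.5 suffice. Otherwise, let all sums run over $K$. Put $\langle y,y'\rangle=\sum v_iy_iy_i'$, with associated norm $\|\cdot\|_v$, and let $f_i=1/v_i-1/V$.

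At the start of either step, $\frac23\le V\le2/\tau$ and $v_i/V\ge\tau/3$. For $u\ge\tau/3$, the functions $\omega(u-1)$ and $(u-1)^2/u$ agree up to constant factors. Also $\omega(u-1)\ge u/2-1$. Hence
$$c\Phi\le\|f\|_v^2\le C\Phi,\qquad\max_Kv_i\le C(1+\Phi).\tag{4.6}$$

*The predictor.* Let $d^{\rm p}=(a,b)$ and $\alpha=\alpha_1$. Put
$$\kappa=\frac{\sum r_i^-}{\sum v_i}\in[-1,0],\qquad\tilde a=a-\kappa e,\qquad\lambda=1+\alpha\kappa,\qquad\theta=\frac\alpha\lambda\in[\alpha,\tfrac13].$$
By (4.5), the products $\langle e,\tilde a\rangle$, $\langle e,b\rangle$ and $\langle\tilde a,b\rangle$ are $O^*(\eta)$, and $\hat V=\lambda V+O^*(\eta)$. Since $\hat v_i=\lambda v_i(1+\theta\tilde a_i)(1+\alpha b_i)$,
$$\hat\Phi-\Phi=-\theta\sum\tilde a_i-\alpha\sum b_i+\sum\big(\omega(\theta\tilde a_i)+\omega(\alpha b_i)\big)+O^*(\eta).\tag{4.7}$$

From $r^-=e-v-r^+$ we get $\tilde a+b=f-f'$ on $K$, where $f'$ is $r^+/v$ minus its $v$-weighted mean. By (2.2), $\|f'\|_v\le1$. For $y=\tilde a$ and for $y=b$, it follows that
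$$\sum y_i=\langle f,y\rangle+O^*(\eta)\ge\|y\|_v^2-\|y\|_v-O^*(\eta).$$

The positive numbers $1+\alpha a_i$ and $1+\alpha b_i$ have sum at most $2$. Their product is $\hat v_i/v_i\ge\frac23(1-\alpha)/v_i\ge1/(2v_i)$. Both are therefore at least $1/(4v_i)$, and so is $1+\theta\tilde a_i=(1+\alpha a_i)/\lambda$. The inequality $\omega(y)\le y^2/(2\min\{1,1+y\})$ now bounds the last sum in (4.7) by $2\theta^2\|\tilde a\|_v^2+2\alpha^2\|b\|_v^2$.

Using $\alpha\le\theta\le\frac13$ and $\frac13y^2-y\ge\frac16y^2-\frac32$, we conclude that
$$\hat\Phi-\Phi\le-\frac\alpha6\big(\|\tilde a\|_v^2+\|b\|_v^2\big)+C.$$
Since $\|\tilde a\|_v^2+\|b\|_v^2=\|f-f'\|_v^2+O^*(\eta)$, (4.6) proves the first claim. It also gives $\|b\|_v^2\le C(1+\Phi)$.

*The step size.* On $K$ we have $|h_i|=|(r_i^--v_ib_i)b_i|\le v_i|b_i|+v_ib_i^2$. By (4.6) and Lemma 4.5,
$$\|h^-\|\le\tfrac12+\big(\max_Kv_i\big)^{1/2}\|b\|_v+\|b\|_v^2\le C(1+\Phi).$$
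Lemma 2.1 gives the second claim.

*The corrector.* Now let $v,V,r^+,f$ refer to $\hat z$, and put $d^{\rm c}=(a,b)$ and $\theta=1/(1-\alpha_2)\le\frac43$. By (2.2), $1+\theta a_i\ge\frac13$ and $1+b_i\ge\frac12$. Lemma 4.3 gives
$$\bar v_i=(1-\alpha_2)v_i(1+\theta a_i)(1+b_i)(1+O^*(\eta)),\qquad\sum\bar v_i=(1-\alpha_2)\sum v_i+\sum r_i^++O^*(\eta).$$
Taking logarithms and using $\|d^{\rm c}\|\le\frac12$ and $a+b=r^+/v$, we obtain
$$\bar\Phi-\hat\Phi\le\theta\sum r_i^+\Big(\frac1V-\frac1{v_i}\Big)+(\theta-1)\sum b_i+C.$$
If $V\ge1$, the first sum is nonpositive. If $V<1$, it is at most $(1/V-1)\sum r_i^+\le\frac16$, because $|K|(1-V)\le\sum r_i^+\le\frac13\sqrt{|K|}$. Finally, $\theta-1\le\frac43\alpha_2$ and
$$\sum b_i=\langle f,b\rangle+O^*(\eta)\le\|f\|_v+O^*(\eta).$$
Applying (4.6) at $\hat z$ proves the third claim. ∎

### 4.1 Complexity Analysis

For $i=1,2$, let $N_i(n,L)$ be the largest number of iterations of Algorithm $i$ with $\varepsilon=\exp(-L)$. The maximum is over all strictly feasible monotone LCPs of order $n$ and all starting points in $\mathcal N(\tau,\beta)$.

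**Theorem 4.7** *There is an absolute constant $k$ such that, for all $n$ and all $L\ge1$,*
$$N_1(n,L)\le C\big(n^{1/4}L+n^k2^n\big),\qquad N_2(n,L)\le C\big(L+n^k2^n\big).$$

*Proof* Discard the last iteration, so that the others decrease $\log\mu$ by at most $L$ in total. There are at most $1+n^{k_0+3}2^n$ intervals. Since $\mu$ decreases, at most this many iterations pass from one interval to another. By (2.5), an interval that is not long contains $O(\sqrt n)$ iterations.

Suppose that the iterations lying in a long interval $\mathcal I$ decrease $\log\mu$ by $L_{\mathcal I}$ in total. By Lemma 4.4 there are at most $Cn^{1/4}L_{\mathcal I}$ of them. Summing over the intervals proves the first bound.

For Algorithm 2, discard the first $n^2$ iterations lying in $\mathcal I$ and put $R=\sqrt{1+\Phi}$. Since $V/v_i\le3/\tau$, we have $R\le C\sqrt n$ at the start of the first remaining iteration. Lemma 4.6 gives
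$$\bar R^2-R^2\le-c\alpha_1R^2+C\alpha_2R+C,\qquad\alpha_1R\ge c.$$
Together with (2.5), this yields
$$\bar R-R\le\frac{\bar R^2-R^2}{2R}\le-c+C(\alpha_1+\alpha_2)\le-c+C\log\frac\mu{\bar\mu}.$$
After summation, the number of remaining iterations is at most $C(\sqrt n+L_{\mathcal I})$. Summing over the intervals proves the second bound. ∎

**Corollary 4.8** *Fix $\delta\in(0,1)$ and let $n$ be sufficiently large. With constants depending only on $\tau,\beta,\delta$, the following hold.*

1. *If $1\le L\le2^{(1-\delta)n}$, then $N_1(n,L)$ and $N_2(n,L)$ are $\Theta(\sqrt nL)$.*
2. *If $L\ge2^{(1+\delta)n}$, then $N_1(n,L)=O(n^{1/4}L)$ and $N_2(n,L)=\Theta(L)$.*

*In particular, the base $2$ cannot be decreased in Theorem 4.7.*

*Proof* For the first statement, use (2.5) and Theorem 3.3 with $m=\lceil\delta n/2\rceil$. For the second, use Theorem 4.7 and the fact that Algorithm 2 has $\bar\mu\ge\frac9{16}\mu$. A smaller base in Theorem 4.7 would contradict the first statement for small $\delta$. ∎

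On two broad classes of problems, the cap can be dropped if the additive term may depend on the data.

**Theorem 4.9** *Suppose that a strictly feasible monotone LCP has a unique solution or a strictly complementary solution. Then Algorithm 1 needs at most $CL+C'$ iterations, where $C$ depends only on $\tau,\beta$, and $C'$ depends also on the problem and the starting point.*

*Proof* Consider the run without the stopping test. All but finitely many iterations lie in the interval $\mathcal I$ that is unbounded below. On it, $|\sigma_j-\gamma_j|\le\frac14$ for all $j$.

Let $z^*$ be a strictly complementary solution. Monotonicity gives $\sum_jz_j^*/z_j(t)\le n$, so one variable of each pair is bounded away from zero on the central path. Variables with $\gamma_j=\frac12$ tend to zero as $t\to-\infty$. Hence $J=\emptyset$, and Lemma 4.4 applies.

Now let $z^*$ be the unique solution. By the error bound of Mangasarian and Shiau [18], feasible points with $\mu\le1$ satisfy $\|z-z^*\|\le C''\sqrt\mu$, where $C''$ depends on the problem. If $\gamma_j=0$, then $z_j(t)$ is at least a positive multiple of $\exp(t/4)$ as $t\to-\infty$, so $z_j^*>0$.

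Both the iterates and the predictor points tend to $z^*$. Thus $\alpha_1b_i\to0$ for $i\in K$, where $d^{\rm p}=(a,b)$. For fixed $n$, the step $\alpha_1$ is bounded away from zero, while $a_i$ and $v_i/T$ are bounded. Hence $h_i/T\to0$ on $K$. By Lemma 4.5, eventually $\|h^-\|\le T$. Lemma 2.1 then gives $\alpha_1\ge c$ and $\bar\mu\le(1-c)\mu$. ∎

## 5 An Example

Theorem 4.9 covers both problem families in Example 5.1 of [5], since their matrices are P-matrices and so give unique solutions. The next example, a degenerate problem of the kind studied in [12], shows that the order $L$ cannot be improved in that theorem. It also shows that the wide neighborhood is essential.

*Example 5.1* Let $n$ be even and large, and split the indices into halves $J$ and $K$. Consider the LCP given by $s_J=x_J$ and $s_K=e$, started at $x=s=e$. Its unique solution has $x=0$.

Every step of Algorithm 1 has right-hand side $r\ge-v$, so it multiplies $x_i$, $i\in J$, by $1+r_i/(2v_i)\ge\frac12$. After $k$ iterations, $\mu\ge\frac12\cdot16^{-k}$. The iteration count is therefore $\Theta(L)$ as $L\to\infty$, with constants independent of $n$.

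In contrast, consider any feasible segment contained in the small neighborhood $\|v-\mu e\|\le\mu/2$. The mean products $V_J,V_K$ over the two halves satisfy $V_J/V_K=1+O(n^{-1/2})$ there. Along the segment, $V_K$ is affine and $\sqrt{V_J}$ is convex. If $V_K$ has endpoint values $A$ and $B$, comparison at the midpoint gives
$$\sqrt{\frac{A+B}2}\le\big(1+O(n^{-1/2})\big)\frac{\sqrt A+\sqrt B}2.$$
Hence $|\log(A/B)|=O(n^{-1/4})$. For $L\ge1$, every polygonal path in this neighborhood needs $\Omega(n^{1/4}L)$ segments to reduce the gap by the factor $\exp(-L)$.

## 6 Concluding Remarks

The bound $O(\sqrt n\log\varepsilon^{-1})$ of [5] is attained, even with exact line searches and a central start, up to $\log\varepsilon^{-1}=2^{(1-\delta)n}$. No problem attains it beyond $2^{(1+\delta)n}$. Beyond this threshold, capping the step sizes at $\frac14$ removes the dimension from the worst-case complexity. The exponential additive terms describe the limits of worst-case analysis and are not practical estimates.

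Two questions remain open. We have not determined the complexity throughout the window $2^{(1-\delta)n}<L<2^{(1+\delta)n}$. Above the window, we have placed the worst case of the uncapped algorithm only between $\Omega(L)$ and $O(n^{1/4}L)$.
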